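# The Cost of Coupled Delimiters in Wrapper Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Three delimiters of an HLRT wrapper constrain one another: the head delimiter, the tail delimiter and the first left delimiter. The original learner searches over all three jointly. We determine what this coupling costs, for pages that contain at least one tuple and are labeled by position. A consistent wrapper can be found in time quadratic in the total length of the examples. For a fixed number of attributes, PAC learning takes truly subquadratic time at every fixed accuracy. As the error tends to zero, its exponent converges to that of the Orthogonal Vectors problem. If the learned wrapper may test its loop condition after each tuple instead of before, near-linear time suffices. Finally, the best deterministic interactive learner that always displays an HLRT wrapper needs $\Theta(n^3)$ corrections in the worst case, on pages of length at most $n$. The lower bounds use a seven-symbol alphabet.

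## 1 Introduction

An HLRT wrapper [Kushmerick *et al.*, 1997] extracts a table from a page. It skips past a string $h$, then reads tuples, each announced by a string $\ell_1$, until it meets a string $t$. A site might be wrapped with $h=$ `<P>`, $\ell_1=$ `<B>` and $t=$ `<HR>`. Now suppose that one of its pages has a horizontal rule between the `<P>` and the table. The wrapper returns nothing, and the fault cannot be assigned to one delimiter: a later $h$ would repair it, and so would a different $t$.

Kushmerick, Weld and Doorenbos handle this by enumerating triples $(h,t,\ell_1)$. Their BuildHLRT algorithm has a time bound that is cubic in the page length, under assumptions about the pages. We ask: *how much of this three-way search is necessary?*

We give three answers. Throughout, labels specify positions and every page has at least one tuple.

*First*, $\ell_1$ can be eliminated from the search. For $N$ pages of total length $L$, we find a consistent wrapper in time $O(L^2)$. What remains is a vector dominance problem in $2N+3$ dimensions, so the time is almost linear when $N=o(\log L)$.

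*Second*, the remaining interaction between $h$ and $t$ is exactly as hard as Orthogonal Vectors (OV). Fix the number of attributes, and let $n$ bound the page length. One exponent below 2 suffices for PAC learning at all fixed accuracies if and only if the OV conjecture is false. The difficulty comes from the first execution of the wrapper's loop test. If the learned wrapper may omit that test, time $O(n\log^2 n)$ suffices.

*Third*, in interactive learning all three delimiters matter. Against a worst-case supply of pages, $\Theta(n^3)$ corrections are necessary and sufficient for a deterministic learner that displays HLRT wrappers. This bound needs no complexity assumption.

Sec. 2 fixes the model. Secs. 3–4 give the algorithms, Sec. 5 treats PAC learning, and Sec. 6 counts corrections. Earlier work is discussed in Sec. 7, and three technical arguments appear in the appendices.

## 2 Wrappers

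Pages are strings over a fixed alphabet, with positions numbered from 0. The lower bounds assume at least seven symbols. Time is measured on a word RAM.

A wrapper for $K$ attributes consists of nonempty strings $h,t,\ell_1,r_1,\dots,\ell_K,r_K$. Let $\mathrm{next}(u,x)$ be the least position $y\ge x$ at which $u$ starts, or $\infty$ if there is none. Fig. 1 restates the HLRT procedure in this notation.

```
x ← next(h,0) + |h|
while next(ℓ_1,x) < next(t,x)
    for k = 1 to K
        b ← next(ℓ_k,x) + |ℓ_k|
        x ← next(r_k,b)
        output the interval [b,x)
```

Figure 1: *Executing a wrapper. The run fails if it assigns $\infty$ to a variable, or leaves the loop with $\mathrm{next}(t,x)=\infty$.*

We are given labeled pages $P_1,\dots,P_N$ of total length $L$. A wrapper is *consistent* if it succeeds and outputs the label on each of them.

**Easy delimiters.** Each $r_k$, and each $\ell_k$ with $k\ge2$, is constrained independently of the others. Extending a string creates no new occurrences. So if any $\ell_k$ works, the longest common suffix of the texts between attributes $k-1$ and $k$ works. If any $r_k$ works, the longest common prefix of the page suffixes following attribute $k$ works. All these choices can be found and checked in time $O(L)$, using constant-time longest-common-extension queries [Gusfield, 1997].

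**Valid triples.** In page $p$, let the first attribute begin at $b_p$ and the last one end at $e_p$. The *head* is the text before $b_p$, and the *tail* is the text from $e_p$ on. A *separator* is the interval $[e,b)$ between two consecutive tuples.

Let $W$ be the longest common suffix of the heads. Let $J\le |W|$ be the length of the longest common suffix of all heads and separators. Write $W=V_ju_j$ with $|u_j|=j$. The only possible values of $\ell_1$ are $u_1,\dots,u_J$. In page $p$, define

$$a_p(h)=\mathrm{next}(h,0)+|h|,\qquad \tau_p(t)=\mathrm{next}(t,e_p),\qquad \sigma_p(j)=\min\{\mathrm{next}(u_j,e_p),\,|P_p|\}.$$

Call $(h,t,j)$ *valid* if the following hold for all pages $p$ and all separators $[e,b)$:

- **(H)** $a_p(h)\le b_p-j$, and $u_j$ has no start in $[a_p(h),\,b_p-j)$.
- **(S1)** $u_j$ has no start in $[e,\,b-j)$.
- **(S2)** $t$ has no start in $[e,\,b-j]$.
- **(T)** $\tau_p(t)\le\sigma_p(j)$.
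- **(C)** $t$ has no start in the *window* $[a_p(h),\,b_p-j]$.

Tracing Fig. 1 shows that a wrapper with $\ell_1=u_j$ is consistent exactly when its easy delimiters work and $(h,t,j)$ is valid. Occurrences may overlap one another or run into attributes. Only (C) involves both $h$ and $t$. It corresponds to line (c) of BuildHLRT.

## 3 Eliminating the left delimiter

The conditions depend only on where $t$ starts and where $h$ ends. We may therefore extend $t$ to the right as far as possible without changing its set of starts. Let $\mathcal T$ be the set of strings so obtained. Extending $h$ to the left, with its ends unchanged, gives a set $\mathcal H$. These strings are nodes of the suffix trees of the pages and of the reversed pages, so both sets have size $O(L)$.

We use four further definitions.

- $j(h)=\min\{J,\ \min_p(b_p-a_p(h))\}$ is the length of the longest $\ell_1$ that fits after $h$.
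- $\lambda(t)$ is the threshold such that (S2) holds exactly when $j\ge\lambda(t)$.
- $\Gamma$ is the set of $j$ for which (S1) holds and some $h$ satisfies (H).
- If $u_j$ occurs in every tail, $t_j\in\mathcal T$ is the longest common prefix of the $N$ page suffixes that start at the positions $\sigma_p(j)$.

Appendix A computes these, and all values $a_p(h)$, $\tau_p(t)$, $\sigma_p(j)$, in time $O(NL)$.

A start of $u_{j+1}$ at $y$ gives a start of $u_j$ at $y+1$. Hence (S1) persists as $j$ grows, and (H) persists up to $j(h)$. Conditions (S2) and (C) persist because their intervals shrink. The next lemma handles (T). Two strings are *incomparable* if neither is a prefix of the other.

**Lemma 1** *Let $t$ satisfy (T) at $j$.*

*(i) If $u_j$ is a prefix of $t$, then $t_j$ is defined, $t$ is a prefix of $t_j$, and $\tau_p(t_j)=\tau_p(t)$ for all $p$.*

*(ii) If $t$ and $u_j$ are incomparable and $j<J$, then $t$ satisfies (T) at $j+1$.*

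*Proof.* In (i), every start of $t$ is a start of $u_j$. So (T) forces $\tau_p(t)=\sigma_p(j)$ for all $p$, and the claims follow. In (ii), the two strings never start at the same position, and $\tau_p(t)<|P_p|$. Thus $\tau_p(t)\le\sigma_p(j)-1\le\sigma_p(j+1)$. ∎

Call $h\in\mathcal H$ *admissible* if $j=j(h)$ is positive, (H) and (S1) hold at $j$, and either $j=J$ or $V_j$ is a suffix of $h$.

**Lemma 2 (normal form)** *If a valid triple exists, then one exists in one of two forms:*

*(I) $(h,t_j,j)$;*

*(II) $(h,t,j(h))$, where $h$ is admissible and $t\in\mathcal T$ is incomparable with $u_{j(h)}$.*

*Proof.* Take a valid triple with $j$ as large as possible. By (C), $t$ is not a prefix of $u_j$. If $u_j$ is a prefix of $t$, replace $t$ by $t_j$. This preserves (T) by Lemma 1(i) and adds no starts, so we have form I.

Otherwise the strings are incomparable. If $j<j(h)$, then $(h,t,j+1)$ is valid by Lemma 1(ii), which contradicts maximality. So $j=j(h)$.

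Suppose $j<J$. Then $a_q(h)=b_q-j$ for some page $q$. Both $h$ and $V_j$ end there, so one is a suffix of the other. If $h$ is a suffix of $V_j$, then $a_p(h)\le a_p(V_j)\le b_p-j$ for every $p$. Replacing $h$ by $V_j$ therefore preserves validity and the value of $j(h)$. Finally, extend $h$ and $t$ to members of $\mathcal H$ and $\mathcal T$. ∎

Form I is easy to detect. Every start of $t_j$ is a start of $u_j$, so (H) excludes all starts in a window except at its last position. Thus a valid triple $(h,t_j,j)$ exists exactly when $j\in\Gamma$, $j\ge\lambda(t_j)$, and $t_j$ starts at no position $b_p-j$. All $j$ can be tested in time $O(NJ)$.

**Theorem 1 (quadratic induction)** *In time $O(L^2)$ one can find a consistent HLRT wrapper or determine that none exists.*

*Proof.* Test form I. Then consider each admissible $h$, with $j=j(h)$. In the suffix tree, mark the leaves at the positions forbidden by (S2) and (C). Give color $p$ to the leaves at positions $[e_p,\sigma_p(j)]$ of page $p$. A string $t\in\mathcal T$ completes a valid triple exactly when its subtree has all $N$ colors and no marked leaf. The number of colors below every node can be computed in total time $O(L)$ [Hui, 1992]. There are $O(L)$ choices of $h$. ∎

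**Moving the test.** A *post-test wrapper* runs Fig. 1 with the loop test after the body instead of before it. Wherever an HLRT wrapper succeeds with at least one tuple, its post-test version gives the same output. Consistency for post-test wrappers is given by the same conditions with (C) removed.

**Theorem 2 (post-test wrappers)** *In time $O(NL)$ one can find a consistent post-test wrapper or determine that none exists.*

*Proof.* We need $j\in\Gamma$ and a string $t$ satisfying (S2) and (T) at $j$. If there are no separators, take $t=r_K$.

Otherwise, (S2) ensures that $t$ is not a prefix of $u_j$. Starting from any solution, increase $j$ by Lemma 1(ii). We reach either $\max\Gamma$ or a value $j'$ for which $u_{j'}$ is a prefix of $t$. In the first case, some member of $\mathcal T$ works at $\max\Gamma$. In the second, Lemma 1(i) shows that $t_{j'}$ works at every length we passed. These include the largest member of $\Gamma$ not exceeding $j'$.

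So it suffices to test $|\mathcal T|+J$ pairs, each in time $O(N)$. ∎

## 4 Building wrappers by dominance search

In the *dominance problem* we are given two sets of vectors, $Y$ and $Z$. We seek $y\in Y$ and $z\in Z$ with $y\le z$ in every coordinate.

For a fixed $j$, condition (C) has this shape: on every page, the last start of $t$ up to $b_p-j$ must precede $a_p(h)$. But solving one instance for each $j$ would again take quadratic time. We merge the instances by showing that only logarithmically many starts of $t$ matter on each page.

Let $\pi_i$ be the least period of $W[0,i)$.

**Lemma 3 (markers)** *In time $O(|W|)$ one can compute a set $Q\subseteq\{0,\dots,|W|\}$ of size $O(\log(2|W|))$ with the following property. Let $W$ start at position $w$ of a page, and let $1\le i\le|W|$. If a string $t$ has no start in $[w+i-\pi_i,\,w+i]$, then for some $q\in Q$ it has no start between $w+q$ and $w+i$, inclusive.*

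The proof is in Appendix B. The set $Q$ depends only on $W$.

**Theorem 3 (reduction to dominance)** *Finding a consistent HLRT wrapper reduces, in time $O(N^2L\log^2L)$, to two dominance instances with $O(NL\log L)$ vectors in dimension $2N+3$.*

*Proof.* After testing form I, we need only look for form II. Add $|W|-J$ to $Q$. The *markers* of page $p$ are the positions $b_p-|W|+q$ for $q\in Q$.

A *free interval* of $t$ is a maximal interval of positions containing no start of $t$. If $b_p-j$ lies in a free interval that contains a marker, let $g_p(t,j)$ be the left end of that interval. Otherwise let $g_p(t,j)=\infty$. For admissible $h$ with $j=j(h)$, put

$$a'_p(h)=\begin{cases}a_p(h)&\text{if }a_p(h)<b_p-j,\\ \infty&\text{if }a_p(h)=b_p-j.\end{cases}$$

We claim that, when $t$ is incomparable with $u_j$,

$$\text{(C) holds on page }p\iff g_p(t,j)\le a'_p(h).\tag{1}$$

If $a_p(h)=b_p-j$, both sides hold, since the window is a single position and $u_j$ starts there.

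Suppose $a_p(h)<b_p-j$. The right side puts the window inside a free interval, so it implies (C). Conversely, (C) puts the window inside a free interval, and we must show that this interval contains a marker. If $j=J$, then $b_p-j$ is itself a marker. Otherwise $V_j$ is a suffix of $h$, so $V_j$ ends at both ends of the window. Distinct occurrences of $V_j$ are at least $\pi_i$ apart, where $i=|V_j|$. Lemma 3 now supplies the marker. This proves (1).

Fix $t\in\mathcal T$. As a function of $j$, each $g_p(t,j)$ has at most $2|Q|+1$ constant pieces. Thus $[1,J]$ splits into $O(N\log L)$ intervals $I$ on which all $N$ functions are constant. For each such interval, put into $Y$ the vector

$$\big(g_1,\dots,g_N,\ \ \tau_1(t),\dots,\tau_N(t),\ \ \max\{\lambda(t),\min I\},\ \ -\max I\big).$$

For each admissible $h$, with $j=j(h)$, put into $Z$ the vector

$$\big(a'_1(h),\dots,a'_N(h),\ \ \sigma_1(j),\dots,\sigma_N(j),\ \ j,\ \ -j\big).$$

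The inequalities express (1), (T), (S2) and $j\in I$. Admissibility gives (H) and (S1).

It remains to enforce incomparability. The page suffixes that begin with a given string form an interval in lexicographic order. The strings $t$ and $u_j$ are incomparable exactly when their intervals are disjoint. We make one instance for each order of the two intervals, and enforce that order with one more coordinate. Dominating pairs now correspond exactly to valid triples of form II.

For each marker, one pass up the suffix tree finds the nearest start on either side for every $t$. The lexicographic intervals of the $u_j$ are found by binary search. These steps, sorting the breakpoints and writing the vectors all fit within the stated time. ∎

Two known bounds for dominance on $m$ vectors in dimension $d$ can now be applied:

- For every $\eta>0$, time $O(C_\eta^{\,d}\,m^{1+\eta})$ suffices, for a constant $C_\eta$ [Chan, 2008].
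- For $d=c\log m$ with constant $c\ge2$, randomized time $m^{2-1/O(\log c)}$ suffices [Chan, 2017].

By the first bound, wrappers can be induced from $N=o(\log L)$ pages in time $O(L^{1+\eta})$ for every $\eta>0$.

## 5 PAC analysis

Fix $K$. A learner knows $n$ and draws labeled pages of length at most $n$ from an arbitrary distribution. Some HLRT wrapper is promised to be consistent with all of these pages. With probability at least $2/3$, the learner must output an HLRT wrapper of error at most $\epsilon$. Let $\alpha(\epsilon)$ be the infimum of the $\alpha\ge1$ for which randomized time $O(n^\alpha)$ suffices.

In OV we are given sets $A,B\subseteq\{0,1\}^d$ of size at most $m$, and we seek $x\in A$ and $y\in B$ with $\langle x,y\rangle=0$. Let $\alpha_{\rm OV}$ be the infimum of the $\alpha\ge1$ such that, for every constant $c$, randomized time $O(m^\alpha)$ suffices when $d\le c\log m$. (Search and decision have the same exponent, by repeated halving.) The OV conjecture states that $\alpha_{\rm OV}=2$. It follows from the randomized Strong Exponential Time Hypothesis [Williams, 2005].

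**Theorem 4 (the learning exponent)** *Fix $K\ge1$ and an alphabet of at least seven symbols. There is a constant $c_K>0$ such that, for all $0<\epsilon<1$,*

$$\alpha(\epsilon)\le\min\Big\{\alpha_{\rm OV},\ 2-\frac{c_K}{\log(2/\epsilon)}\Big\}.$$

*Moreover, $\lim_{\epsilon\to0}\alpha(\epsilon)=\alpha_{\rm OV}$.*

**Upper bound.** Every delimiter of a consistent wrapper occurs in the first example. That example therefore leaves at most $n^{4K+4}$ candidates. By the usual union bound [Blumer *et al.*, 1987], after $N=O((K/\epsilon)\log n)$ examples every consistent wrapper has error at most $\epsilon$, with probability at least $5/6$.

Theorem 3 produces $n\,\mathrm{polylog}\,n$ vectors in dimension $O((K/\epsilon)\log n)$. We repeat vectors if there are fewer than $n$. The bound of [Chan, 2017] gives the second term of the minimum. The first term follows from the next lemma, proved in Appendix C by Chan's method.

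**Lemma 4** *For every $\beta>\alpha_{\rm OV}$ and every constant $c$, dominance on $m$ vectors in dimension $c\log m$ can be solved in randomized time $O(m^\beta)$.*

**Encoding vectors as pages.** Given $A$ and $B$, assign their members distinct binary *names*, all of one length $O(\log m)$ that is at least 2. Let $D$ list the token `]`, every name with its first symbol removed, and every name with its last symbol removed. Let $A_i^v$ list the names of the vectors in $A$ whose $i$th coordinate is $v$, and define $B_i^v$ likewise. Let $U$ be the single token made of $K$ copies of `[#]`.

For each coordinate $i$, form the token sequence

$$D,\quad B,\quad \texttt{[},\quad \texttt{[},\quad A_i^1,\quad B_i^1,\quad A_i^0,\quad D,\quad U,\quad B,$$

where $B$ stands for the list of its names. Make two pages from it, one joining the tokens with `a` and one with `b`. Each page has one tuple, whose attributes are the symbols `#`. The pages have length $O(m\log m)$.

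**Lemma 5** *If $x\in A$ and $y\in B$ are orthogonal, some wrapper is consistent with all $2d$ pages. Conversely, suppose a wrapper has error less than $1/2$ under the uniform distribution on these pages. Then $h$ names some $x\in A$, $t$ names some $y\in B$, and the error is at least $\langle x,y\rangle/d$.*

*Proof.* Let $h$ name $x$, let $t$ name $y$, and let $\ell_1=$ `[`. All conditions other than (C) hold. On the pages for coordinate $i$, (C) fails exactly when $x_i=y_i=1$. Taking brackets as the easy delimiters proves the first claim.

A wrapper with error below $1/2$ is correct on some `a`-page and some `b`-page. Its delimiters occur in both, so each lies within one token. In particular $\ell_1=$ `[`.

If $h$ is `[`, or lies within a token of $D$ or $B$, then the second `[` violates (H). Every proper substring of a name lies within a token of $D$. So $h$ is a full name from $A$.

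The string $t$ occurs in the tail, so it is `]` or a substring of a name from $B$. By (C), the second copy of $D$ excludes everything except a full name. The first paragraph now gives the error bound. ∎

**Lower bound.** To reach a constant $\epsilon$ we need a gap in the inner products. We use the following result [Rubinstein, 2018, Thm. 3.1].

> For every $2\le T\le d$, set disjointness on $d$ elements has a polynomial-time Merlin–Arthur protocol of the following form. Merlin sends Alice $O(d\log T/T)$ bits. Alice and Bob toss $O(\log d)$ shared coins. Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message from Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$, whatever he sends.

Fix $c$ and $\eta>0$, and take an OV instance with $d=c\log m$. Choose a constant $T$ so that Merlin has at most $m^\eta$ messages. Bob's messages then have a constant length $C$.

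Following Rubinstein, we form new vectors with one coordinate for each pair of a coin outcome and a message from Bob. The new dimension is $d'=\mathrm{polylog}\,m$. For $y\in B$, the vector $y'$ indicates the message that Bob sends on each outcome. For $x\in A$ and each Merlin message $\mu$, the vector $x^\mu$ indicates where Alice rejects.

If $x$ and $y$ are orthogonal, then $\langle x^\mu,y'\rangle=0$ for some $\mu$. Otherwise $\langle x^\mu,y'\rangle\ge2^{-C-1}d'$ for every $\mu$.

Build the pages of Lemma 5 for the new vectors. There are $2d'$ of them, of length $n=O(m^{1+\eta}\log m)$. Run a learner with $\epsilon=2^{-C-2}$ on the uniform distribution, stopping it at its time bound. Then check whether the output's $h$ and $t$ name vectors that come from an orthogonal pair.

If an orthogonal pair exists, the learner's promise holds, and Lemma 5 shows that we find such a pair with probability at least $2/3$. If none exists, the check fails. Writing $\alpha^*=\sup_\epsilon\alpha(\epsilon)$, we have solved OV in time

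$$m^{(1+\eta)(\alpha^*+\eta)}\,\mathrm{polylog}\,m.$$

Since $c$ and $\eta$ were arbitrary, $\alpha_{\rm OV}\le\alpha^*$. Finally, $\alpha(\epsilon)$ can only grow as $\epsilon$ decreases, so $\alpha^*$ is its limit. This proves Theorem 4. ∎

**Consequences.** An $O(L^{2-\gamma})$ algorithm for consistency, with $0<\gamma\le 1$, would give $\alpha(\epsilon)\le2-\gamma$ for all $\epsilon$. So the exponent in Theorem 1 is optimal under the OV conjecture.

The sample bound above also holds for post-test wrappers. By Theorem 2, a learner that may output one of these runs in time $O(n\log^2n)$ for fixed $K$ and $\epsilon$.

## 6 Counting corrections

The WIEN tool of [Kushmerick *et al.*, 1997] applies its current wrapper to new pages and lets the user correct the result. We model this with equivalence queries. A target wrapper is hidden. In each round the learner displays an HLRT wrapper. A *correction* is a page of length at most $n$, labeled by the target with at least one tuple, on which the displayed wrapper is wrong. An adversary chooses the corrections.

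**Theorem 5 (cubic interaction)** *Fix $K\ge1$ and an alphabet of at least seven symbols. The optimal worst-case number of corrections for a deterministic learner is $\Theta(n^3)$.*

**Upper bound.** Let $P$ be the first corrected page, and let $u_j$ be the length-$j$ suffix of its head. Always display the longest choices of the easy delimiters. Such a choice can fail on a new page only by ceasing to be a common suffix or prefix, and then it gets shorter. This accounts for at most $2Kn$ corrections.

For each $j$ and each position $s$ of $P$, keep strings $h_{j,s}$ and $t_{j,s}$. Both start as the suffix of $P$ at $s$. Initially every index $(j,s,s')$ is *live*. Display $(h_{j,s},t_{j,s'},u_j)$ for any live index. When this triple is invalid on a corrected page, apply the first rule that fits:

1. If $u_j$ is not a suffix of the head and of all separators, delete the index.
2. If $h_{j,s}$ ends too late for (H), or is absent, remove its last symbol.
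3. If (T) fails, remove the last symbol of $t_{j,s'}$.
4. Otherwise delete the index.

Also delete every index one of whose strings has become empty.

Let the target have $|\ell_1|=j$, and let its $h$ and $t$ start at $s$ and $s'$ in $P$. Its strings remain prefixes of $h_{j,s}$ and $t_{j,s'}$, because rules 2 and 3 never apply to the target's own strings at this $j$. Rule 1 does not apply at this $j$ either. Rule 4 is triggered by a forbidden start, and that violation remains when $h$ and $t$ are replaced by nonempty prefixes. So the target's index is never deleted.

There are at most $n^3$ deletions and $2n^3$ shortenings.

**Lower bound.** With $U$ as in Sec. 5, we use the one-tuple pages

$$\Pi(F,z,G)=F\;1^m\,0^z\;U\;G\;\mathtt a^m\mathtt b^m.$$

The *candidates* are the wrappers with brackets as easy delimiters and

$$h=1^x0^y,\qquad \ell_1=0^i\texttt{[},\qquad t=\mathtt a^s\mathtt b^{s'},$$

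where $1\le x,i\le m$, $\ x+y+i=2m$, $\ s,s'\ge0$ and $s+s'=i$. There are more than $m^3/2$ candidates. Each has $|h|+|t|=2m$, and each is correct on the *base page* $\Pi(\varnothing,2m,\varnothing)$, where $\varnothing$ is the empty string.

We show that every wrapper is wrong on some page on which at most one candidate is wrong.

If the displayed wrapper is wrong on the base page, use that page. Otherwise it has $h=1^x0^y$ with $0\le x\le m$. Its $\ell_1$ is a suffix of $1^m0^{2m}\texttt{[}$, say of length $i+1$. Its $t$ is a substring of $\texttt{]}\mathtt a^m\mathtt b^m$. Use the first case that applies.

*Case 1: $t$ begins with* `]`. Use $\Pi(h\texttt{]},\,2m,\,\#)$. If $t=$ `]`, then (C) fails. A longer $t$ does not occur in this page. All candidates are correct.

*Case 2: $|h|+|t|\le2m$.* Use $\Pi(ht,2m,\varnothing)$, on which (C) fails. A candidate can fail here only through (C). That requires its head delimiter to be a substring of $h$ and its tail delimiter to be a substring of $t$. Their lengths sum to $2m$, so they must equal $h$ and $t$. At most one candidate is wrong.

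*Case 3: $|h|+i>2m$.* Correctness on the base page forces $x\ge1$. Use $\Pi(1^{x-1}0^{2m}\#,\,z,\,\varnothing)$ with $z=2m-x$. The string $h$ does not occur in the added prefix. To be correct, the wrapper therefore needs $y+i\le z$, which is false.

Now consider a candidate with parameters $x',y',i'$. We have $i'\le m\le z$, so its $\ell_1$ is a suffix of the head. If $x'<x$, its head delimiter occurs in the added prefix. If $x'\ge x$, then $y'+i'=2m-x'\le z$. Either way the candidate is correct.

*Case 4: otherwise.* Now $i<|t|\le2m$, so $\ell_1=0^i\texttt{[}$. Write $t=\mathtt a^s\mathtt b^{s'}$, and use $\Pi(\varnothing,2m,G)$ with

$$G=(\mathtt a^{s-1}\mathtt b^m\#)\;(\mathtt a^m\mathtt b^{s'-1}\#)\;0^i\texttt{[}.$$

The first block is omitted if $s=0$, and the second if $s'=0$. Neither block contains $t$, so (T) fails.

A candidate with $i'>i$ has no occurrence of its $\ell_1$ in the tail. A candidate with $i'\le i$ has a tail delimiter shorter than $t$. That delimiter has fewer `a`s or fewer `b`s than $t$, so it occurs in one of the blocks. All candidates are correct.

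Every page used has length at most $11m+3K$. Take $m=\lfloor(n-3K)/11\rfloor$. The adversary can supply $\lfloor m^3/2\rfloor$ corrections while some candidate remains consistent with all of them. That candidate serves as the target. ∎

## 7 Related work

The closest work is [Kushmerick *et al.*, 1997] and its journal development [Kushmerick, 2000]. They separate the easy delimiters from $h$, $t$ and $\ell_1$, and enumerate the last three. The bound stated in 1997 is $O(KNMS^3)$, where $S$ is the length of the shortest page and $M$ is the largest number of tuples on a page. Later work studies other wrapper languages and active learning [Muslea *et al.*, 1999], interactive systems [Irmak & Suel, 2006], and noisy labels [Dalvi *et al.*, 2011]. We know of no earlier worst-case time bound for HLRT that is subcubic in the page length. Nor do we know of lower bounds on its running time or number of corrections.

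Pitt and Valiant [1988] showed that hard consistency problems make learning hard, and that a change of representation can remove the difficulty. Theorems 2 and 4 exhibit this effect within polynomial time, under the OV conjecture. Backurs *et al.* [2017] prove conditional quadratic lower bounds for high-accuracy empirical risk minimization. Theorem 4 concerns constant accuracy and gives reductions in both directions.

Several tools are borrowed. The gap construction is Rubinstein's [2018], in the framework of [Abboud *et al.*, 2017]. The reduction from dominance to OV is Chan's [2017], and his algorithm rests on [Abboud *et al.*, 2015]. Counting the periods of highly periodic prefixes, as in Appendix B, is familiar from string matching [Galil & Seiferas, 1983]. The adversary of Sec. 6 follows the method of approximate fingerprints [Angluin, 1990].

## 8 Conclusions

The cost of the coupling among $h$, $t$ and $\ell_1$ depends on what is counted. For running time, only the interaction of $h$ and $t$ matters, and it is equivalent to Orthogonal Vectors. For corrections, the cost is cubic.

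The lower bounds use constructed pages, and we make no claim about typical sites. Our algorithms require a tuple on every page. A page with no tuples requires $t$ to appear after $h$ and no later than the next $\ell_1$. Whether the upper bounds survive this additional constraint remains open.

## A Preprocessing

One pass up a suffix tree for each page computes $\tau_p(t)$ for all $t\in\mathcal T$, and likewise $a_p(h)$ for all $h\in\mathcal H$. One more pass computes $\lambda(t)$. It equals one plus the largest $b-y$ over starts $y$ of $t$ in separators $[e,b)$, or 1 if there are none.

Let $M_p(y)$ be the largest $j\le J$ such that $u_j$ ends at $y$, or 0 if there is none. Linear-time matching on the reversed strings gives all these values [Gusfield, 1997]. Then:

- $\sigma_p(j)=y-j$ for the least $y$ with $\min\{M_p(y),y-e_p\}\ge j$, or $|P_p|$ if there is none.
- The last start of $u_j$ before $b_p-j$ is $\rho_p(j)=y-j$ for the largest $y<b_p$ with $M_p(y)\ge j$. Put $\rho_p(j)=-1$ if there is none.
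- (S1) holds exactly when $j>\min\{M_p(y),y-e\}$ for every position $y$ of every separator $[e,b)$.

Each takes one scan per page.

Condition (H) says that $\rho_p(j)<a_p(h)\le b_p-j$ for all $p$. The function $\rho_p$ is nonincreasing, so we can tabulate the least $j$ with $\rho_p(j)<y$ for every $y$. Each $h$ then yields its interval of feasible $j$ in time $O(N)$. The union of these intervals, restricted by (S1), is $\Gamma$. Each $t_j$ takes $O(N)$ lowest-common-ancestor queries. The total time is $O(NL)$.

## B Proof of Lemma 3

The sequence $\pi_i$ is nondecreasing, and the prefix function computes it in linear time. Call $\pi$ *repetitive* if $\pi=\pi_i$ for some $i\ge3\pi$. Let $R(\pi)$ be the largest $i$ with $\pi_i=\pi$. The set $Q$ consists of:

- the number 0;
- all numbers $2^k$ and $3\cdot2^k$ up to $|W|$, for $k\ge0$;
- the number $R(\pi)-\pi$ for each repetitive $\pi$.

*Size.* Let $\pi<\pi'$ be repetitive, and suppose that $\pi+\pi'\le R(\pi)$. By the periodicity theorem [Fine & Wilf, 1965], $W[0,R(\pi))$ has period $g=\gcd(\pi,\pi')$. Then $W[0,\pi')$ is a power of $W[0,g)$. Hence $W[0,R(\pi'))$ has period $g<\pi'$, a contradiction. So $\pi'>R(\pi)-\pi\ge2\pi$, and the size bound follows.

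*Covering.* Measure positions from $w$. Write $\pi=\pi_i$ and $R=R(\pi)$.

If $i<3\pi$, then $[i-\pi,i]$ contains $[2i/3,i]$, which contains a number $2^k$ or $3\cdot2^k$. If $i\ge3\pi$ and $i\ge R-\pi$, then $[i-\pi,i]$ contains $R-\pi$. In both cases we are done.

So let $3\pi\le i<R-\pi$, and suppose that neither $q=0$ nor $q=R-\pi$ works. Then $t$ starts at some $y\in[0,i-\pi)$, and its first start $y'$ after $i$ satisfies $y'\le R-\pi$. Let $X$ be the page from $w$ on. Let $R'\ge R$ be the length of the longest prefix of $X$ with period $\pi$.

If $y'+|t|\le R'$, then $t$ also starts at $y'-\pi$. By the choice of $y'$, this position lies in $(i-\pi,i]$, contrary to hypothesis.

Otherwise the occurrence at $y'$ covers the positions $R'-\pi$ and $R'$, which hold different symbols. The occurrence at $y$ puts the same two symbols at distance $\pi$ inside $X[0,R')$. This contradicts periodicity. ∎

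## C Proof of Lemma 4

Choose $\alpha$ with $\alpha_{\rm OV}<\alpha<\beta$, and put $\eta=\beta-\alpha$ and $d=c\log m$. Let $b$ be a large constant. By repeating vectors, assume that $m$ is a power of $b$.

We recursively replace numerical coordinates by Boolean ones. A solution of a subproblem is a pair that is orthogonal on the Boolean coordinates and dominating on the others.

Sort the current vectors by the next numerical coordinate, breaking ties with $Y$ first. Cut them into $b$ equal blocks, and make $b+1$ subproblems:

- Each block forms one subproblem, with the coordinate unchanged.
- The last subproblem keeps all the vectors and replaces the coordinate by $b$ bits. A $Y$-vector in block $i$ gets ones in places $1,\dots,i$. A $Z$-vector in block $i$ gets a one in place $i$ only.

The new bits are orthogonal exactly when the $Y$-vector lies in an earlier block than the $Z$-vector. So the solutions of a problem are precisely the solutions of its subproblems.

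When the size $s$ of a subproblem is at most $m^{\eta/2}$, try all pairs. Otherwise, when no numerical coordinate remains, solve the OV instance. Its dimension is $bd=O(\log s)$, so time $O(s^\alpha)$ suffices. Repeat each call $O(\log m)$ times to control the total error. Every node of the recursion then costs at most $s^\alpha m^{\eta/2}\,\mathrm{polylog}\,m$.

At most $(d+1)\,b^k\binom{d+k}{k}$ nodes have size $m/b^k$. Up to logarithmic factors, the total cost is therefore at most

$$m^{\alpha+\eta/2}\sum_{k\ge0}\binom{d+k}{k}b^{k(1-\alpha)}=m^{\alpha+\eta/2}\,(1-b^{1-\alpha})^{-(d+1)}.$$

Since $\alpha>1$, the last factor is $O(m^{\eta/4})$ when $b$ is large enough. ∎
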